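\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{counting}{Emission Counting Theorem}
\newtheorem*{scaling}{Latent Scaling Law}
\newtheorem*{shower}{Shower Extension}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ul}{\underline{\lambda}}

\title{One Emission per Latent Dimension:\\ Casimir Scaling for Energy Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Energy Flow Network compresses a jet into $\ell$ energy-weighted sums, and a basic question is how much discrimination power those sums can hold. We answer it for quark and gluon jets with Poisson soft radiation. We prove that every such network, whatever its filters and however it is trained, is no more informative than a counter that stops after $\ell$ emissions, up to an explicit factor. This factor is polynomial in $\ell$ at finite coupling and tends to one in the double-logarithmic limit. For independent emissions, an explicit network matches the counter. We thereby obtain the optimal ROC curve for every $\ell$ at double-logarithmic accuracy, with Casimir scaling as the case $\ell=1$. At finite coupling, the best network for independent emissions has $1-\AUC=\max\{(144/169)^\ell,e^{-\bar n/9}\}$ up to polynomial factors, where $\bar n$ is the mean number of emissions in a gluon jet. An Energy Flow Network therefore needs $\ell\simeq0.69\,\bar n$ to reach the error exponent that a Particle Flow Network reaches with $\ell=1$. The bound allows repeated pooling, and it extends to an angular-ordered shower with the full leading-order splitting functions. We also derive the optimal pixelization of a jet and compare it with the one that trained networks find.
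\end{abstract}

\section{Introduction}

Many jet taggers reduce a jet to a short list of sums over its particles before making a decision. The Energy Flow Network (EFN) of Komiske, Metodiev, and Thaler~\cite{efn}, which builds on Deep Sets~\cite{deepsets}, is the general infrared- and collinear-safe (IRC-safe) tagger of this kind:
\begin{equation}
\label{eq:efn}
F\Big(\sum_i z_i\,\Phi(\hat p_i)\Big),\qquad \Phi:\R^2\to\R^\ell .
\end{equation}
Here $z_i$ is the energy fraction of a particle, $\hat p_i$ is its direction, and $\ell$ is the latent dimension. Calorimeter images~\cite{images}, collections of angularities, and moment pooling~\cite{moments} all have this form. The Particle Flow Network (PFN) replaces $z_i\Phi(\hat p_i)$ by an arbitrary function of the particle.

Ref.~\cite{efn} trained both architectures to separate quark jets from gluon jets and made three observations. Performance rises with $\ell$ and then saturates. PFNs do better than EFNs of the same size. The learned filters form pixels whose size shrinks as a power of the distance to the jet core. Later studies found that performance tracks the total number of pooled variables~\cite{moments} and examined the gap between safe and unsafe taggers~\cite{romero,jfn}. Scaling laws for jet taggers have also been measured~\cite{batson,vigl}. These results concern particular trainings, so they leave open what the architecture itself permits.

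Two lines of theory bear on this question. The first asks how large $\ell$ must be to represent \emph{every} function of a set~\cite{wagstaff,amir,syed}, which says little about a specific classification task. The second computes the performance of given observables in QCD. At leading logarithm, one additive observable obeys Casimir scaling, $\varepsilon_g=\varepsilon_q^{C_A/C_F}$, where $\varepsilon_q$ is the quark efficiency, $\varepsilon_g$ is the gluon mistag rate, $C_F=4/3$, and $C_A=3$~\cite{ecf,frye}. Pairs of angularities and multi-emission observables can do better~\cite{mutual,newangles}, and for independent eikonal emissions the multiplicity is optimal~\cite{frye,ratios}. Closest to our work, Larkoski and Metodiev~\cite{theory} showed in the strongly ordered limit that observables resolving $n$ emissions have $1-\AUC\ge\frac12(C_F/C_A)^n$, where AUC is the area under the ROC curve. To our knowledge, the best performance of a network with $\ell$ freely chosen filters has not been determined.

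In this paper, we determine it. Counting coordinates is not enough, because a single number can summarize arbitrarily many emissions, as the multiplicity does. Assuming strong ordering is not enough either, because optimized filters can be tuned to cancel, and emissions are not strongly ordered at finite coupling.

The answer involves a simple reference measurement. Let a jet with color factor $C$ have $C\Lambda$ emissions on average. The \emph{emission counter} watches a Poisson process of rate $C$ on $[0,\Lambda]$ and stops at the $\ell$-th point, or at $\Lambda$ if that comes first. It reports the number $k$ of points seen and the stopping time $s$. Call the law of this report $\Pi_C$. Two further parameters enter: the number $r$ of pooling rounds, with $r=1$ in Eq.~\eqref{eq:efn}, and the single-logarithmic quantity $a=(2\alpha_sC_A/\pi)\ln(R/\theta_0)$, where $R$ is the jet radius and $\theta_0$ is the collinear cutoff. Sec.~\ref{sec:framework} gives the general definitions.

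\begin{counting}
Let jets be generated by an admissible intensity, and let $X$ be the latent variables of any network with $r$ pooling rounds and total latent dimension $\ell$. There is a Markov kernel $K$, the same for quarks and gluons, such that, as measures,
\begin{equation}
\label{eq:main}
\Law_C(X)\ \ge\ \kappa\,K\Pi_C\quad\text{for }C=C_F,C_A,\qquad \kappa=\big[8(\ell+a)\big]^{-2ra}.
\end{equation}
Conversely, in the independent emission model at any coupling, ordinary EFNs with latent dimension $\ell$ and continuous $\Phi$ and $F$ approach the optimal ROC curve of the counter arbitrarily closely.
\end{counting}

\noindent In words, with probability $\kappa$ the whole latent vector can be simulated from the counter, without knowing the flavor. In the double-logarithmic limit $a\to0$, we have $\kappa\to1$, and the two halves of the theorem give the optimal ROC curve exactly. Table~\ref{tab:auc} lists the resulting AUC values. At finite coupling, $\kappa$ is only polynomially small, while the errors of the counter are exponentially small. The exponent is therefore still determined.

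\begin{scaling}
In the independent emission model, let $\bar n=C_A\Lambda$, and let $\AUC^*$ be the supremum of the AUC over networks with total latent dimension $\ell$ and at most $r$ rounds. Then
\begin{equation}
\label{eq:law}
\frac{\kappa^2}{18\sqrt\ell}\,\Delta\ \le\ 1-\AUC^*\ \le\ 2\Delta,\qquad
\Delta=\max\Big\{\Big(\frac{144}{169}\Big)^{\ell},\ e^{-\bar n/9}\Big\}.
\end{equation}
\end{scaling}

\noindent The base of the first term is $4C_FC_A/(C_F+C_A)^2$. The second term is the error of the multiplicity, up to a polynomial factor.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Latent dimension $\ell$ & 1 & 2 & 4 & 8 & 16\\
\hline\hline
Optimal AUC ($a\to0$, then $\Lambda\to\infty$) & 0.692 & 0.774 & 0.864 & 0.942 & 0.988\\
\hline
Trained on \textsc{Pythia} jets, as quoted in Ref.~\cite{moments} & 0.743 & $\approx0.80$ & 0.843 & & \\
\hline
\end{tabular}
\caption{The optimal AUC from Eq.~\eqref{eq:gammaauc}. The trained values are shown only for orientation. Those jets have $a$ of order one and include hadronization, so the first row does not bound them.}
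\label{tab:auc}
\end{table}

The proof borrows several known ideas. Eq.~\eqref{eq:main} is a multiplicative form of Blackwell's comparison of experiments~\cite{blackwell}. Gamma laws for Poisson regions determined by a fixed number of points go back to M{\o}ller and Zuyev~\cite{mz}, and the counter resembles order-statistic estimators for distinct elements~\cite{distinct}. We select emissions by volume sampling~\cite{volume}, and remove its normalization with an auxiliary variable, as is done for normalized random measures~\cite{jlp}. The new steps are a bound on the emissions left over by volume sampling that holds conditionally on the likelihood ratio, and an exact change of variables that hides those emissions.

The paper proceeds as follows. Sec.~\ref{sec:framework} defines the jets and the networks, and Sec.~\ref{sec:bound} proves Eq.~\eqref{eq:main}. Sec.~\ref{sec:qg} constructs the matching network, proves the scaling law, and applies the results to PFNs and jet images. We conclude in Sec.~\ref{sec:conc}. App.~\ref{app:shower} treats an angular-ordered shower with secondary radiation, energy conservation, and flavor changes.

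\section{A common framework for jets and networks}
\label{sec:framework}

Throughout, all spaces are standard Borel and all maps are Borel. No other regularity is assumed of a network.

\subsection{Jets as Poisson processes}

An \emph{emission} is a pair $e=(z,\omega)$. Here $z$ is its energy fraction, and the label $\omega\in\Omega$ records everything else, including its direction and any later branching. We call an intensity \emph{admissible} if it is finite and has the soft singularity of QCD:
\begin{equation}
\label{eq:admissible}
\lambda(\dd z,\dd\omega)=\one[z\in I_\omega]\,\frac{\dd z}{z}\,\nu(\dd\omega).
\end{equation}
Each $I_\omega\subset(0,1]$ is an interval, possibly empty, and $\nu$ is a finite nonzero measure. The \emph{width} of $\lambda$ is $V=\nu(\Omega)$, its \emph{area} $\Lambda$ is its total mass, and we set $a=C_AV$.

The emissions of a jet with color factor $C$ form a Poisson process $\eta$ with intensity $C\lambda$. The energy flow of the jet is
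\begin{equation}
\label{eq:flow}
\mathcal E=\delta_0+\sum_{e\in\eta}z\,\rho_\omega ,
\end{equation}
where $\delta_0$ is the hard core and $\rho_\omega$ is a finitely supported signed measure on the rapidity-azimuth plane.

Our basic example is the \emph{independent emission model} of Refs.~\cite{frye,ratios}. It has $\omega=(\theta,\varphi)$ in polar coordinates about the core, $\rho_\omega=\delta_\omega$, and
\begin{equation}
\label{eq:indep}
\lambda=\frac{2\alpha_s}{\pi}\frac{\dd z}{z}\frac{\dd\theta}{\theta}\frac{\dd\varphi}{2\pi},
\qquad \theta_0<\theta<R,\quad z_c(\theta)<z<1 .
\end{equation}
Then $a$ is the single logarithm of the introduction, while $\Lambda$ is $2\alpha_s/\pi$ times the area of the allowed Lund plane~\cite{lund}, a double logarithm. By the \emph{double-logarithmic limit} we mean $a\to0$ with $\Lambda$, $\ell$, and $r$ fixed. The filters may change along this limit.

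We will use two properties of admissible intensities.
\begin{itemize}
\item[(A1)] For any $\beta:\Omega\to[0,\infty)$, the image of $\lambda$ under $t=z\beta(\omega)$ is at most $V\,\dd t/t$ on $(0,\infty)$. This holds because $\dd z/z$ is scale invariant.
\item[(A2)] If $p(z,\omega)\in[0,1]$ is monotone in $z$ on each $I_\omega$, then $p\lambda$ is admissible with the same width. To see this, adjoin to $\omega$ a uniform label $y\in(0,1)$ and use the interval $\{z\in I_\omega:p(z,\omega)>y\}$.
\end{itemize}
By (A2), the coupling in Eq.~\eqref{eq:indep} may run with the scale $z\theta p_T$, provided that $a$ is defined with its largest value.

We also need two standard Poisson identities~\cite{lp}. Write $\E_{C\lambda}$ for expectation over the process, and let $H\ge0$ and $0\le p\le1$. With the sum running over ordered $k$-tuples of distinct points of $\eta$,
\begin{align}
\E_{C\lambda}\sum_{B}H(B,\eta\setminus B)&=C^k\int\lambda^{\otimes k}(\dd B)\,\E_{C\lambda}H(B,\eta),\label{eq:mecke}\\
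\E_{C\lambda}\Big[H(\eta)\prod_{e\in\eta}p(e)\Big]&=e^{-C\int(1-p)\dd\lambda}\;\E_{Cp\lambda}H(\eta).\label{eq:tilt}
\end{align}
The first is the multivariate Mecke equation.

\subsection{Networks with repeated pooling}

A network with $r$ rounds computes
\begin{equation}
X_j=\int\Phi_j(\hat p;X_1,\dots,X_{j-1})\,\mathcal E(\dd\hat p)\in\R^{\ell_j},\qquad j=1,\dots,r,
\end{equation}
and outputs a function $F$ of $X=(X_1,\dots,X_r)$. Its total latent dimension is $\ell=\sum_j\ell_j$, with each $\ell_j\ge1$. Since later filters may depend on earlier sums, this class contains equivariant EFNs~\cite{equivariant} and the iterated architecture suggested in Ref.~\cite{efn}. It also contains the normalization and centering used there, which amount to a first round of dimension at most five.

Inserting Eq.~\eqref{eq:flow} and writing $X_{<j}$ for the earlier outputs gives
\begin{equation}
\label{eq:abstract}
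X_j=x_j^0(X_{<j})+\sum_{e\in\eta}z\,\psi_j(\omega;X_{<j}).
\end{equation}
In Sec.~\ref{sec:bound}, a network means any recursion of this form, with arbitrary $x^0_j$ and $\psi_j$.

\subsection{Comparing a network with the counter}

The law of the counter is
\begin{equation}
\label{eq:counter}
\Pi_C(\ell,\dd s)=C^\ell e^{-Cs}\frac{s^{\ell-1}\,\dd s}{(\ell-1)!}\quad(0<s<\Lambda),\qquad
\Pi_C(k,\Lambda)=e^{-C\Lambda}\frac{(C\Lambda)^k}{k!}\quad(k<\ell).
\end{equation}
Its quark/gluon likelihood ratio is $(C_F/C_A)^ke^{(C_A-C_F)s}$. Let $\AUC_{\ell,\Lambda}$ be the AUC of this ratio, with ties broken at random. By the Neyman--Pearson lemma, no randomized score based on the counter does better.

Eq.~\eqref{eq:main} controls both error rates at once. Given a tagger based on $X$, composing it with $K$ gives a tagger based on the counter, whose rates $\varepsilon_q',\varepsilon_g'$ satisfy
\begin{equation}
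\label{eq:rates}
1-\varepsilon_q\ge\kappa\,(1-\varepsilon_q'),\qquad\varepsilon_g\ge\kappa\,\varepsilon_g' .
\end{equation}
Since $1-\AUC$ is the probability of misordering an independent quark and gluon jet, we also have
\begin{equation}
\label{eq:aucbound}
1-\AUC\ge\kappa^2\,(1-\AUC_{\ell,\Lambda}).
\end{equation}

\section{Bounding the information in the latent space}
\label{sec:bound}

The plan is to select at most $\ell$ emissions and to show that the others can be absorbed into small changes of the selected energies. We begin by identifying the distributions that the counter can simulate.

\subsection{Sudakov families}

A \emph{Sudakov family of type $(m,\Lambda)$} is a family of probability measures
\begin{equation}
Q_C=C^ke^{-Cs}M,\qquad\text{one for every }C>0,
\end{equation}
where the measure $M$ and the functions $k\in\{0,\dots,m\}$ and $s\in[0,\Lambda]$ do not depend on $C$. The conditional law given $(k,s)$ is then also independent of $C$, and we denote the conditional expectation by $\E[\,\cdot\,|k,s]$. Two operations preserve this form.

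\emph{Composition.} Draw a point from a family of type $(m_1,\Lambda)$. Then draw a second point from a family of type $(m_2,\Lambda-s)$, which may depend on the first point. The pair follows a family of type $(m_1+m_2,\Lambda)$, in which the values of $k$ add and the values of $s$ add.

\emph{Reweighting.} Let $w\ge0$ be bounded and independent of $C$, with $\bar w=\E[w|k,s]\ge\kappa_1>0$. Then $(w/\bar w)Q_C$ is a family of the same type, and $wQ_C\ge\kappa_1(w/\bar w)Q_C$.

\begin{lemma}
\label{lem:complete}
Every Sudakov family of type $(\ell,\Lambda)$ equals $K\Pi_C$ for a kernel $K$ independent of $C$.
\end{lemma}

\begin{proof}
Compose the family with a counter that has parameters $(\ell-k,\Lambda-s)$ and that reports $(0,0)$ if either parameter is zero. The totals $(k',s')$ satisfy $k'=\ell$ or $s'=\Lambda$. Let $K$ be the conditional law of the original point given $(k',s')$. It remains to show that $(k',s')$ has law $\Pi_C$.

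Normalization gives, for some constants $M_j$ and some finite measure $M_\ell$,
\[
e^{C\Lambda}=\sum_{j<\ell}M_jC^j+C^\ell\int_{[0,\Lambda]}e^{C(\Lambda-s)}M_\ell(\dd s)\qquad\text{for all }C>0 .
\]
Comparing Taylor coefficients at $C=0$ yields $M_j=\Lambda^j/j!$ for $j<\ell$. The identity then determines the Laplace transform of $M_\ell$, and hence $M_\ell$ itself. Since $\Pi_C$ obeys the same identity, the two laws agree.
\end{proof}

\subsection{Selecting the visible emissions}

Fix $\psi:\Omega\to\R^m$, and associate to each emission the vector $v(e)=z\psi(\omega)$. A \emph{frame} is a tuple $B=(e_1,\dots,e_k)$, with $0\le k\le m$, whose vectors $v_b=v(e_b)$ are linearly independent. From now on, sums and integrals over $B$ are restricted to frames. Let $U$ be the span of the $v_b$, and let $G(B)$ be their Gram determinant. For $v(e)\in U$, define coordinates by
\begin{equation}
v(e)=\sum_{b=1}^kc_b(e)\,v_b,\qquad\|c(e)\|=\sum_{b=1}^k|c_b(e)| ,
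\end{equation}
and set $\|c(e)\|=\infty$ if $v(e)\notin U$. Each $c_b(e)$ is $z$ times a function of $\omega$.

On the complexification $U_{\mathbb C}$, introduce the Gaussian probability measure
\begin{equation}
\gamma_B(\dd u)=\pi^{-k}\,G(B)\prod_{b=1}^ke^{-|u\cdot v_b|^2}\,\dd u .
\end{equation}
For the empty frame, $U=\{0\}$, $G=1$, and $\gamma_B$ is the point mass at zero. Given $(B,u)$ and an admissible intensity $\mu$, define
\begin{equation}
\label{eq:fsD}
f(e)=\one[v(e)\in U]\,e^{-|u\cdot v(e)|^2},\qquad s=\int(1-f)\,\dd\mu,\qquad D=\int_{v(e)\in U}\|c\|\,f\,\dd\mu .
\end{equation}
One can think of $1-f$ as a smooth veto and of $s$ as the vetoed area. The quantity $D$ measures the radiation that survives the veto, in units of the frame.

\begin{lemma}
\label{lem:select}
Let $\mu$ have width $V$ and area at most $\Lambda$. Then
\begin{equation}
\label{eq:Q}
Q_C(k,\dd B,\dd u)=C^ke^{-Cs}\,\frac{\mu^{\otimes k}(\dd B)}{k!}\,\gamma_B(\dd u)
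\end{equation}
is a Sudakov family of type $(m,\Lambda)$, and $\E[D\,|\,k,s]\le2kV$.
\end{lemma}

\begin{proof}
\emph{Normalization.} Take a finite configuration $\eta$ whose vectors span a space $U_0$ of dimension $k_0$. Let $\Sigma=\sum_{e\in\eta}v(e)v(e)^{\mathsf T}$, viewed as an operator on $U_0$. The Cauchy--Binet formula and the complex Gaussian integral give
\[
\det\Sigma=\frac1{k_0!}\sum_{B\subset\eta,\ |B|=k_0}G(B),\qquad
\frac1{\det\Sigma}=\pi^{-k_0}\int_{(U_0)_{\mathbb C}}\prod_{e\in\eta}e^{-|u\cdot v(e)|^2}\,\dd u .
\]
Multiplying them, we obtain
\begin{equation}
\label{eq:unity}
1=\sum_{k=0}^m\frac1{k!}\sum_{B\subset\eta,\ |B|=k}\int\gamma_B(\dd u)\prod_{e\in\eta\setminus B}f(e).
\end{equation}
The terms with $k<k_0$ vanish because some factor $f(e)$ is zero, and there are no frames with $k>k_0$. Now apply $\E_{C\mu}$ and use Eqs.~\eqref{eq:mecke} and \eqref{eq:tilt}. The result is that $Q_C$ has total mass one.

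\emph{The conditional bound.} Fix $k\ge1$, the case $k=0$ being trivial. Since $s$ is a function of $(U,u)$, and since Eq.~\eqref{eq:Q} is symmetric in the elements of $B$, it suffices to prove that for every $h(U,u)\ge0$,
\begin{equation}
\label{eq:exchange}
\int\mu^{\otimes k}(\dd B)\,\gamma_B(\dd u)\,h\int_{v(e)\in U}|c_k(e)|\,f(e)\,\mu(\dd e)\ \le\ 2V\int\mu^{\otimes k}(\dd B)\,\gamma_B(\dd u)\,h .
\end{equation}
Fix $B^-=(e_1,\dots,e_{k-1})$, with span $U^-$, and let $t(e)$ be the distance from $v(e)$ to $U^-$. Then
\[
G(B)=G(B^-)\,t(e_k)^2,\qquad|c_k(e)|=t(e)/t(e_k).
\]
As $U$ ranges over the $k$-dimensional spaces containing $U^-$, the sets $S_U=\{e:v(e)\in U\setminus U^-\}$ are disjoint. Only countably many of them have positive measure, and only those contribute to the left side of Eq.~\eqref{eq:exchange}.

Fix such a $U$ and a point $u\in U_{\mathbb C}$, and integrate over $e_k\in S_U$. Both sides share the factor $\pi^{-k}h\,G(B^-)\prod_{b<k}e^{-|u\cdot v_b|^2}$. What remains is the inequality
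\begin{equation}
\label{eq:moment}
\Big(\int_{S_U}t\,f\,\dd\mu\Big)^2\le2V\int_{S_U}t^2f\,\dd\mu .
\end{equation}
Let $\sigma$ be the image under $t$ of $f\mu$ restricted to $S_U$. Since $t(e)$ is $z$ times a function of $\omega$, (A1) gives $\sigma\le V\dd t/t$. Hence
\[
\Big(\int t\,\sigma(\dd t)\Big)^2\le2\int t\,\sigma(\dd t)\int_{t'\le t}t'\sigma(\dd t')\le2V\int t^2\sigma(\dd t),
\]
which is Eq.~\eqref{eq:moment}.
\end{proof}

The bound on $D$ does not involve the filters at all. This is why the final result is uniform over networks, including badly conditioned ones.

\subsection{Hiding the remaining emissions}

To leave room for changing energies, let $\ul\le\lambda$ be the admissible intensity with the shorter intervals $\underline I_\omega=\{z:[2z/3,4z/3]\subset I_\omega\}$. Each interval loses at most $\ln\frac32+\ln\frac43=\ln2$ of logarithmic length, so $\lambda-\ul$ has mass at most $V\ln2$.

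Let $B$ be a frame with $z_b\in\underline I_{\omega_b}$, and let $\xi$ be a configuration with $\sum_{e\in\xi}\|c(e)\|\le1/3$. Put $\bar c_b=\sum_{e\in\xi}c_b(e)$ and define
\begin{equation}
\label{eq:absorb}
\eta(B,\xi)=\big\{\big((1-\bar c_b)z_b,\ \omega_b\big):b=1,\dots,k\big\}\cup\xi .
\end{equation}
The rescaled energies lie in $I_{\omega_b}$. By construction, $\xi$ drops out of the latent vector exactly:
\begin{equation}
\label{eq:hidden}
\sum_{e\in\eta(B,\xi)}v(e)=\sum_{b=1}^kv_b .
\end{equation}

\begin{lemma}
\label{lem:hide}
For every $H\ge0$, with $\xi$ denoting the Poisson process on the right,
\[
\E_{C\lambda}H(\eta)\ge\sum_{k=0}^m\frac{C^k}{k!}\int\ul^{\otimes k}(\dd B)\;
\E_{C\lambda}\Big[H\big(\eta(B,\xi)\big)\,\one\Big[\sum_{e\in\xi}\|c(e)\|\le\tfrac13\Big]\prod_{e\in\xi}e^{-\|c(e)\|}\Big].
\]
\end{lemma}

\begin{proof}
Call a frame $\tilde B\subset\eta$ \emph{dominant} if the coordinates relative to it satisfy $\sum_{e\in\eta\setminus\tilde B}\|c(e)\|<1$. In that case, all other vectors lie in the relative interior of the convex hull of the $\pm\tilde v_b$. So $\tilde B$ consists of exactly those emissions whose vectors are nonzero extreme points of the convex hull of $\{\pm v(e):e\in\eta\}$. A configuration therefore has at most one dominant frame, up to ordering. By Eq.~\eqref{eq:mecke},
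\[
\E_{C\lambda}H(\eta)\ge\sum_k\frac{C^k}{k!}\int\lambda^{\otimes k}(\dd\tilde B)\;\E_{C\lambda}\big[H(\tilde B\cup\xi)\,\one[\tilde B\text{ is dominant in }\tilde B\cup\xi]\big].
\]
Fix the labels $\omega_b$ and a configuration $\xi$ whose vectors lie in the span of the $\psi(\omega_b)$. The numbers $\bar c_bz_b$ are the coordinates of $\sum_{e\in\xi}v(e)$ in the basis $\psi(\omega_b)$, so they do not depend on the energies $z_b$. The substitution $\tilde z_b=z_b-\bar c_bz_b$ is thus a translation of $\R^k$.

Restrict the integral to the region where $z_b\in\underline I_{\omega_b}$ and $\sum_{e\in\xi}\|c(e)\|\le1/3$, with coordinates now taken relative to $B$. There $\tilde z_b\in I_{\omega_b}$. Also $\tilde B$ is dominant, since passing from $B$ to $\tilde B$ multiplies each coordinate by at most $3/2$. Finally,
\[
\prod_b\frac{\dd\tilde z_b}{\tilde z_b}=\prod_b\frac{1}{1-\bar c_b}\frac{\dd z_b}{z_b}\ \ge\ \prod_{e\in\xi}e^{-\|c(e)\|}\prod_b\frac{\dd z_b}{z_b}. \qedhere
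\]
\end{proof}

\subsection{Iterating over pooling rounds}

To run an induction, we carry along a constraint on the emissions that have not yet been selected. The same constraint will handle energy conservation in App.~\ref{app:shower}.

\begin{prop}
\label{prop:main}
Fix $\ell\ge1$ and $V>0$, and put $a=C_AV$ and $\kappa_1=[20(\ell+a)^2]^{-a}$. Let $\lambda$ be admissible, with width $V$ and area at most $\Lambda$. Let $\beta:\Omega\to[0,\infty)$ satisfy $z\beta(\omega)\le1$ whenever $z\in I_\omega$. For every network with $r\ge0$ rounds and total dimension $m\le\ell$, there are a Sudakov family $Q_C$ of type $(m,\Lambda)$ and a map $x$, independent of $C$, such that for all $C\le C_A$ and $h\ge0$,
\begin{equation}
\label{eq:induct}
\E_{C\lambda}\Big[h(X)\,\one\Big[\sum_{e\in\eta}z\beta(\omega)\le m+1+a\Big]\Big]\ \ge\ e^{-a}\kappa_1^r\int h(x)\,\dd Q_C .
\end{equation}
\end{prop}

\begin{proof}
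For $r=0$ we have $m=0$, and $h(X)$ is a constant. By (A1), the sum $\sum z\beta$ has mean at most $CV\le a$. Markov's inequality shows that the constraint holds with probability at least $1/(1+a)\ge e^{-a}$.

Now let $r\ge1$. Let the first round have filter $\psi=\psi_1$ and dimension $m_1$, and put $m'=m-m_1\le\ell-1$ and $\tau=1/(3(\ell+a))$. We apply Lemma~\ref{lem:hide}, taking for $H$ the integrand on the left of Eq.~\eqref{eq:induct}.

\emph{Step 1: the later rounds form a network acting on $\xi$.} On $\eta(B,\xi)$, Eq.~\eqref{eq:hidden} shows that $X_1$ depends only on $B$. For $j\ge2$, suppressing the argument $X_{<j}$,
\[
\sum_{e\in\eta(B,\xi)}z\psi_j(\omega)=\sum_bz_b\psi_j(\omega_b)+\sum_{e\in\xi}\Big[z\psi_j(\omega)-\sum_bc_b(e)\,z_b\psi_j(\omega_b)\Big].
\]
The bracket is $z$ times a function of $\omega$. So for fixed $B$, the variables $X'=(X_2,\dots,X_r)$ are the output of a network of the form in Eq.~\eqref{eq:abstract} acting on $\xi$. It has $r-1$ rounds and dimension $m'$. Labels with $\psi(\omega)\notin U$ never occur in $\xi$, and we set the new filters, and $\beta'$ below, to zero on them.

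\emph{Step 2: the new constraint.} Define $\beta'$ by $z\beta'(\omega)=\max\{z\beta(\omega),\|c(e)\|/\tau\}$. Suppose that
\begin{equation}
\label{eq:newbudget}
\sum_{e\in\xi}z\beta'(\omega)\le m'+1+a .
\end{equation}
Then $\sum_{e\in\xi}\|c(e)\|\le\tau(\ell+a)=1/3$. The $k\le m_1$ rescaled emissions each contribute at most $1$ to $\sum z\beta$, so the constraint in Eq.~\eqref{eq:induct} also holds. We may therefore replace both indicators by the indicator of Eq.~\eqref{eq:newbudget}.

\emph{Step 3: the veto.} Insert $1=\int\gamma_B(\dd u)$, and define $f$, $s$, and $D$ by Eq.~\eqref{eq:fsD} with $\mu=\ul$. Bound each weight $e^{-\|c(e)\|}$ from below by
\[
p(e)=\one[z\in\underline I_\omega]\,f(e)\,\chi(e),\qquad\chi(e)=e^{-\|c(e)\|}\,\one[\|c(e)\|\le\tau].
\]
By Eq.~\eqref{eq:tilt}, this replaces the intensity of $\xi$ by $Cp\lambda$, at the cost of a factor $e^{-C\int(1-p)\dd\lambda}$. We have
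\[
\int(1-p)\,\dd\lambda\le V\ln2+s+\int(1-\chi)f\,\dd\ul .
\]
Let $\sigma$ be the image of $f\ul$ under $t=\|c\|$. On $(0,\infty)$, the measure $t\,\sigma(\dd t)$ has density at most $V$ by (A1), and it has mass $D$. Under these two constraints, $\sigma((\tau,\infty))$ is largest when the mass fills the interval $(\tau,\tau+D/V)$. Therefore
\[
\int(1-\chi)f\,\dd\ul\le\int_{t\le\tau}t\,\sigma(\dd t)+\sigma((\tau,\infty))\le V\tau+V\ln\Big(1+\frac{D}{V\tau}\Big).
\]
For $C\le C_A$, it follows that
\[
e^{-C\int(1-p)\dd\lambda}\ge e^{-Cs}\,w,\qquad w=\Big[2e^{\tau}\Big(1+\frac{D}{V\tau}\Big)\Big]^{-a}.
\]

Let $Q^{(1)}_C$ be the family of Lemma~\ref{lem:select} for $\mu=\ul$, which has type $(m_1,\Lambda)$. So far, we have shown that the left side of Eq.~\eqref{eq:induct} is at least
\begin{equation}
\label{eq:sofar}
\int\dd Q^{(1)}_C\;w\;\E_{Cp\lambda}\Big[h(X_1,X')\,\one\Big[\sum_{e\in\xi}z\beta'(\omega)\le m'+1+a\Big]\Big].
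\end{equation}

\emph{Step 4: closing the induction.} The weight $w$ is independent of $C$ and convex in $D$. Jensen's inequality and Lemma~\ref{lem:select} give
\[
\E[w\,|\,k,s]\ge\big[2e^{1/3}\big(1+6\ell(\ell+a)\big)\big]^{-a}\ge\big[14e^{1/3}(\ell+a)^2\big]^{-a}\ge\kappa_1 .
\]
By reweighting, $wQ^{(1)}_C$ is at least $\kappa_1$ times a Sudakov family of type $(m_1,\Lambda)$.

The function $f\chi$ is nonincreasing in $z$, so $p\lambda=f\chi\ul$ is admissible with width $V$ by (A2). Its area is at most $\int f\,\dd\ul\le\Lambda-s$, and $z\beta'\le1$ on its intervals. The induction hypothesis thus applies to the inner expectation in Eq.~\eqref{eq:sofar}, and it gives a family of type $(m',\Lambda-s)$. The construction is measurable in $(B,u)$, because it uses only explicit formulas and conditional expectations, which have jointly measurable versions on standard Borel spaces. Composing the two families proves Eq.~\eqref{eq:induct}.
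\end{proof}

Take $\beta=0$ and $m=\ell$, and apply Lemma~\ref{lem:complete}. Since $20e<64$, we have $e^{-a}\kappa_1^r\ge\kappa$ for $r\ge1$. This proves Eq.~\eqref{eq:main}.

Some loss at large $a$ is unavoidable. At a fixed soft cutoff, the total radiated energy is a single latent variable that concentrates around a value proportional to $C$, so its error rates are exponentially small in $a$. For $r=1$, the exponent of $\kappa$ is therefore optimal at large $a$ up to the factor $\ln(\ell+a)$.

\section{Optimal quark/gluon discrimination}
\label{sec:qg}

In this section, we work in the independent emission model, with $\Lambda>0$.

\subsection{Building a network that counts}
\label{sec:build}

The following construction uses steep weights to order the emissions by angle. It does not need their energies to be strongly ordered.

\begin{lemma}
\label{lem:decode}
For $n\ge\ell$ and $0<y_0<1$, there are vectors $w_1,\dots,w_n\in\R^\ell$ with the following property. If each $Y_i$ is zero or lies in $[y_0,1/y_0]$, then $X=\sum_iY_iw_i$ determines the first $\ell$ indices with $Y_i\ne0$, or all of them if there are fewer.
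\end{lemma}

\begin{proof}
Let $\hat w_i=(1,i,\dots,i^{\ell-1})$ and $w_i=\epsilon^i\hat w_i$, with $0<\epsilon<1$. Any $\ell$ of the $\hat w_i$ are linearly independent. Hence each lies at distance at least some $c_1>0$ from the span of any $\ell-1$ others. Put $c_2=\sum_i|\hat w_i|$.

For $0\le j<\ell$, let $d_j$ be the distance from $X$ to the nearest space spanned by $j$ of the $\hat w_i$. Let $i_1<i_2<\cdots$ be the occupied indices. If there are at most $j$ of them, then $d_j=0$. Otherwise, for small $\epsilon$,
\[
(c_1y_0-c_2\epsilon/y_0)\,\epsilon^{i_{j+1}}\le d_j\le(c_2/y_0)\,\epsilon^{i_{j+1}}.
\]
For the upper bound, use the span of the first $j$ occupied vectors. For the lower bound, take any set of $j$ indices, and let $i\le i_{j+1}$ be the first occupied index outside it. Modulo the span of that set, $X$ equals $\epsilon^iY_i\hat w_i$ plus a vector of norm at most $c_2\epsilon^{i+1}/y_0$.

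For small $\epsilon$, these ranges exclude zero and are disjoint for different values of $i_{j+1}$. So $d_j$ determines $i_{j+1}$.
\end{proof}

We can now prove the converse half of the Emission Counting Theorem. Assign to an emission at angle $\theta$ the area of the part of phase space at larger angles. These values form a Poisson process of rate $C$ on $[0,\Lambda]$, which defines a counter $(k,s)$.

Divide the plane into $n$ rings, each with emission area $\Lambda/n$, numbered from the outside in. Let $Y_i$ be the energy emitted into ring $i$, and let $\Phi=w_i$ on that ring, with $\Phi(0)=0$. Given any tolerance, choose $n$ so large that two emissions are unlikely to share a ring. Then choose $y_0$ so small that the hypothesis of Lemma~\ref{lem:decode} is likely to hold. Outside these exceptional events, the latent vector determines $k$ exactly and $s$ to within $\Lambda/n$. When $k<\ell$, it determines $s=\Lambda$ exactly.

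Let $F$ be the likelihood ratio of the counter at the decoded values. Different decoded values come from disjoint compact sets of latent vectors, so $F$ can be chosen continuous. We can also make $\Phi$ continuous by changing it near the ring boundaries, on a set that is unlikely to contain an emission. The law of $s$ has no atoms on $\{k=\ell\}$, so the ROC curves converge to that of the counter as the tolerance goes to zero. This completes the proof of the theorem.

\subsection{Performance versus latent dimension}

In the double-logarithmic limit, Eq.~\eqref{eq:rates} and Sec.~\ref{sec:build} show that the optimal ROC curve converges to that of the counter. The likelihood ratio of the counter increases with $s$ when $k=\ell$, and increases further as $k$ falls below $\ell$. The curve therefore has two parts. At high quark efficiency it is
\begin{equation}
\label{eq:roc}
\varepsilon_q=\frac{\Gamma(\ell,C_Ft)}{\Gamma(\ell)},\qquad\varepsilon_g=\frac{\Gamma(\ell,C_At)}{\Gamma(\ell)},\qquad0\le t\le\Lambda,
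\end{equation}
where $\Gamma(\ell,\cdot)$ is the upper incomplete gamma function. At lower efficiency, it coincides with the ROC curve of the multiplicity. For $\ell=1$, Eq.~\eqref{eq:roc} is Casimir scaling.

As $\Lambda\to\infty$, only Eq.~\eqref{eq:roc} remains. A pair of jets is then misordered when the quark process reaches $\ell$ points first. Each point of the merged process belongs to the quark with probability $C_F/(C_F+C_A)=4/13$, so
\begin{equation}
\label{eq:gammaauc}
1-\AUC_{\ell,\infty}=\sum_{j=\ell}^{2\ell-1}\binom{2\ell-1}{j}\Big(\frac4{13}\Big)^j\Big(\frac9{13}\Big)^{2\ell-1-j}.
\end{equation}

\begin{proof}[Proof of the Latent Scaling Law]
By Eq.~\eqref{eq:aucbound} and Sec.~\ref{sec:build}, it suffices to show that
\[
\Delta/(18\sqrt\ell)\le1-\AUC_{\ell,\Lambda}\le2\Delta .
\]
Note that $\sqrt{C_FC_A}=2$, $(C_F+C_A)/2=13/6$, and $\bar n/9=\Lambda/3$. For two densities $P_q$ and $P_g$, the optimal score has
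\begin{equation}
\label{eq:overlap}
1-\AUC=\frac12\iint\min\{P_q(x)P_g(y),P_q(y)P_g(x)\}\le\frac12\mathcal B^2,\qquad\mathcal B=\int\sqrt{P_qP_g}.
\end{equation}
For the counter, Eq.~\eqref{eq:counter} gives $\mathcal B\le(12/13)^\ell+e^{-\Lambda/6}\le2\sqrt\Delta$. This proves the upper bound.

For the lower bound, note first that the counter is a function of the first $\ell$ arrival times, for which the last one is sufficient. Keeping the term $j=\ell$ in Eq.~\eqref{eq:gammaauc} and using $\binom{2\ell-1}{\ell}\ge4^{\ell-1}/\sqrt\ell$, we get
\[
1-\AUC_{\ell,\Lambda}\ge\frac{1}{3\sqrt\ell}\Big(\frac{144}{169}\Big)^\ell .
\]
The counter is also a function of the process on $[0,\Lambda]$, for which the multiplicity $N$ is sufficient. Counting only ties,
\begin{equation}
\label{eq:ties}
1-\AUC_{\ell,\Lambda}\ge\frac12\Pr(N_q=N_g)=\frac12e^{-\Lambda/3}\sum_j\Big(e^{-2\Lambda}\frac{(2\Lambda)^j}{j!}\Big)^2\ge\frac{9\,e^{-\Lambda/3}}{32\,(4\sqrt{2\Lambda}+1)} .
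\end{equation}
The last step is the Cauchy--Schwarz inequality, since by Chebyshev's inequality at least $3/4$ of this Poisson law lies on at most $4\sqrt{2\Lambda}+1$ integers. If the second term in $\Delta$ is the larger one, then $2\Lambda\le6\ell\ln(169/144)<\ell$. In that case Eq.~\eqref{eq:ties} is at least $9\Delta/(160\sqrt\ell)\ge\Delta/(18\sqrt\ell)$.
\end{proof}

\subsection{Comparison to Particle Flow Networks}

A PFN with $\ell=1$ and $\Phi=1$ computes the multiplicity, which is optimal in this model. Eqs.~\eqref{eq:overlap} and \eqref{eq:ties} show that its error is $e^{-\bar n/9}$ up to a polynomial factor. Let $\bar n\to\infty$ with $r$ fixed, $\ell/\bar n\to x\in(0,\infty)$, and $a\ln\bar n=o(\bar n)$. The Latent Scaling Law gives
\begin{equation}
\frac{\ln(1-\AUC^*)}{\ln(1-\AUC_{\rm PFN})}\longrightarrow\min\Big\{1,\frac{x}{x_*}\Big\},\qquad x_*=\frac{1}{9\ln(169/144)}=0.694\ldots
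\end{equation}
No weak-coupling limit is needed here. With a cutoff on transverse momentum and $L=\ln(R/\theta_0)$, we have $a\sim\alpha_sL$ and $\bar n\sim\alpha_sL^2$. The condition on $a$ therefore holds at any fixed $\alpha_s$ as the jet energy grows.

Thus IRC-safe pooling loses no information in principle, but it pays for that information in latent dimension, and the price grows with the jet energy. The cause is the fixed power of energy in Eq.~\eqref{eq:efn}. Indeed, the IRC-unsafe weights $z^\gamma$ with $\gamma>0$ studied in Ref.~\cite{romero} obey the same theorem with $a$ replaced by $a/\gamma$, as one sees by taking $z^\gamma$ as the energy variable.

\subsection{Deriving the pixelization}

The filters of Lemma~\ref{lem:decode} do not resemble the pixels found by training. We now show that pixels are also optimal when emissions are plentiful, and we find their best sizes. Divide the jet into $\ell$ pixels with emission areas $\Lambda_j>0$ and emitted energies $Y_j$. Let $\sigma_j(y)$ be the $\lambda$-measure of the emissions in pixel $j$ with $z>y$.

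\begin{prop}
In the double-logarithmic limit with each $\Lambda_j$ fixed, the quark/gluon overlap of the image $(Y_1,\dots,Y_\ell)$ satisfies
\begin{equation}
\label{eq:image}
\mathcal B\longrightarrow\prod_{j=1}^\ell\frac{12+e^{-13\Lambda_j/6}}{13}.
\end{equation}
At fixed total area, this limit is smallest exactly when all $\Lambda_j$ are equal. If we then let every $\Lambda_j\to\infty$, the score $\sum_j\sigma_j(Y_j)$ attains the optimal ROC curve in Eq.~\eqref{eq:roc}.
\end{prop}

\begin{proof}
Let $N_j$ be the number of emissions in pixel $j$, and let $Z_j$ be the largest of their energies, with $Z_j=0$ if there are none. Then $\sigma_j(Z_j)$ is an exponential variable of rate $C$, capped at $\Lambda_j$. This is the counter with parameters $(1,\Lambda_j)$, whose overlap is the $j$-th factor in Eq.~\eqref{eq:image}.

For an occupied pixel, $Z_j\le Y_j\le N_jZ_j$. So (A1) gives $|\sigma_j(Y_j)-\sigma_j(Z_j)|\le V\ln N_j$, which tends to zero in probability. Overlap does not decrease under processing, and it is upper semicontinuous under weak convergence. Hence the overlap of $Y_j$ is asymptotically at most that factor. Eq.~\eqref{eq:main}, applied to the single pixel, shows that it is at least $\kappa$ times that factor. Since different pixels are independent, Eq.~\eqref{eq:image} follows.

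The second claim holds because $\ln(12+e^{-13y/6})$ is strictly convex in $y$. The third holds because a sum of $\ell$ independent exponential variables has the gamma law that underlies Eq.~\eqref{eq:roc}.
\end{proof}

The best pixels thus contain equal expected numbers of emissions. At fixed coupling and constant $z_c$, they are uniform in $(\ln\theta,\varphi)$, which is the interpretation proposed in Ref.~\cite{efn}. The optimal score at large area is then equivalent to the product of the pixel energies.

With a transverse momentum cutoff $z_c(\theta)=Q_0/(\theta p_T)$, the density of emissions in the plane is proportional to $\theta^{-2}\ln(\theta p_T/Q_0)$. The geometric size $A$ of a small optimal pixel is inversely proportional to this density, so
\begin{equation}
\frac{\dd\ln A}{\dd\ln\theta}=2-\frac{1}{\ln(\theta p_T/Q_0)} .
\end{equation}
For $p_T=500$~GeV and $Q_0=1$~GeV, this slope rises from $1.4$ at $\theta=0.01$ to $1.8$ at $\theta=0.4$. Ref.~\cite{efn} measured a slope near $1.6$, with the largest departure from $2$ near the core. The agreement is suggestive, although our result concerns optimal images and not the outcome of training.

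\section{Conclusions}
\label{sec:conc}

We have shown that each latent dimension of an Energy Flow Network is worth one emission in quark/gluon discrimination. This fixes the optimal ROC curve at double-logarithmic accuracy. For independent emissions, it also fixes the optimal error exponent at finite coupling and the latent dimension at which an EFN catches up with a PFN. Because the bound covers all filters and output functions, additional data or parameters cannot evade it.

The results have definite limits. Hadronization and detector effects are not included. For the jets of Ref.~\cite{efn}, $a$ is of order one and our $\kappa$ is very small, so the finite-coupling bound describes scaling and does not constrain the published AUC values. For the shower of App.~\ref{app:shower}, the bound holds at every coupling, but we prove that it is attained only in the double-logarithmic limit. Finally, the optimal filters can be very steep, and we make no claim that training finds them. In particular, our results do not attribute the small gap observed at $\ell=256$ to the latent dimension.

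Two extensions seem worth pursuing. One is to decide whether the factors $r$ and $\ln(\ell+a)$ can be removed from the exponent of $\kappa$. The other is to find the corresponding law for networks that pool over pairs or larger groups of particles. Their latent variables are nonlinear in the energies, so Lemma~\ref{lem:hide} does not apply to them.

\appendix

\section{Including a parton shower}
\label{app:shower}

Here we consider an angular-ordered shower at fixed coupling, with $n_f\le6$ flavors. Each parton branches at the rate $(\alpha_s/\pi)P(\zeta)\,\dd\zeta\,(\dd\theta/\theta)(\dd\varphi/2\pi)$, for $z_c<\zeta<1-z_c$ and $\theta_0<\theta<R$, where $0<z_c<1/2$ and
\begin{gather*}
P_{q\to gq}=C_F\frac{1+(1-\zeta)^2}{\zeta},\qquad
P_{g\to gg}=C_A\Big[\frac{\zeta}{1-\zeta}+\frac{1-\zeta}{\zeta}+\zeta(1-\zeta)\Big],\\
P_{g\to q\bar q}=\frac{n_f}{2}\big[\zeta^2+(1-\zeta)^2\big].
\end{gather*}
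The daughters share the energy of the parent, and both continue to branch at smaller angles. Recoil is neglected: the harder daughter keeps the parent's direction, and the softer one is displaced by $(\theta,\varphi)$. The jet starts with unit energy at the origin. Put
\[
L=\ln\frac{R}{\theta_0},\qquad V=\frac{2\alpha_sL}{\pi},\qquad a=C_AV,\qquad\Lambda=V\ln\frac1{z_c}.
\]

\begin{shower}
For this shower, Eq.~\eqref{eq:main} holds with $\kappa$ replaced by $(1-x)z_0^a\kappa$, where $x=\min\{a,1/3\}$ and $z_0=x/(\ell+1+a)$. If $a\to0$ and $L\to\infty$ with $\Lambda$, $\ell$, and $r$ fixed, the optimal ROC curve converges to that of the counter.
\end{shower}

\begin{proof}
Follow the harder daughter at every branching. Consider the histories in which this leading parton emits only softer gluons, with fractions $\zeta_1,\zeta_2,\dots$ in order of decreasing angle. Let the label $\omega_i$ record the direction of the $i$-th gluon and the unit-energy flow of its whole cascade. The law of that cascade depends on neither the gluon's energy nor the jet's flavor. The labels therefore have a flavor-independent measure $\nu$ of mass $V$.

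Such gluons are emitted at the rate $C\,p(\zeta)\,(\dd\zeta/\zeta)\,\nu(\dd\omega)$ for $z_c<\zeta<1/2$, where
\[
p_q=1-\zeta+\frac{\zeta^2}{2},\qquad p_g=1-\zeta+\frac{\zeta^2}{1-\zeta}+\zeta^2(1-\zeta).
\]
Both functions are at least $1-\zeta$. The integrated rate of all branchings of the leading parton is at most $CV\ln(1/z_c)$. For quarks, this follows from $P_{q\to gq}\le2C_F/\zeta$. For gluons, symmetrize in $\zeta\leftrightarrow1-\zeta$ and use $-1+\frac18+\frac{n_f}{12}\le0$. Hence these histories have density at least $z_c^{CV}\prod_i(1-\zeta_i)$ with respect to $\prod_iC\,\nu(\dd\omega_i)\,\dd\zeta_i/\zeta_i$.

Pass to the fractions of the jet energy, $z_i=\zeta_i\prod_{j<i}(1-\zeta_j)$. This map is triangular, so $\prod_i\dd\zeta_i/\zeta_i=\prod_i\dd z_i/z_i$. Also $\prod_i(1-\zeta_i)=1-\sum_iz_i$. The energy flow has the form of Eq.~\eqref{eq:flow}, with $\rho_\omega$ equal to the flow of the cascade minus $\delta_0$.

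Let $\lambda$ be the admissible intensity with label measure $\nu$ and $I_\omega=(z_c,z_0)$, which is empty if $z_0\le z_c$. Its area is at most $\Lambda$. Every configuration from $\lambda$ with $\sum_iz_i\le x$ corresponds to an allowed history, because then $z_c<\zeta_i\le z_0/(1-x)<1/2$. The Poisson process with intensity $C\lambda$ has density $\min\{1,(z_c/z_0)^{CV}\}$ with respect to the same reference measure. Comparing the densities gives, for $h\ge0$,
\[
\E_{\rm shower}\,h(X)\ge(1-x)\,z_0^a\;\E_{C\lambda}\Big[h(X)\,\one\Big[\sum_{e\in\eta}z\le x\Big]\Big].
\]
The indicator is the constraint of Proposition~\ref{prop:main} with $\beta=1/z_0$ and $m=\ell$. That proposition and Lemma~\ref{lem:complete} prove the first claim.

In the stated limit, $(1-x)z_0^a\kappa\to1$, so it remains to match the counter. Use $n$ rings of equal width in $\ln\theta$, with $n$ fixed for the moment. The leading parton has a branching other than the emission of a softer gluon with probability $O(V)$. Until then, its emission angles form a uniform Poisson process in $\ln\theta$ with total mean $C\Lambda+O(V)$.

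Every parton branches at a rate of at most $C_A\Lambda/L$ per unit of $\ln\theta$, so the expected number of branchings stays bounded. With probability tending to one, all values of $\ln\theta$ in the shower therefore differ from each other, and from the ring boundaries, by at least $\sqrt L$. On this event, the whole cascade of each primary gluon lands in the ring of that gluon, while the leading parton stays at the origin. The occupied rings are thus exactly those of the primary Poisson process. The construction of Sec.~\ref{sec:build} now applies, and letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
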